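# Robust functional principal components: limit laws for the projection-pursuit estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bali, Boente, Tyler and Wang (2011) proved that robust projection-pursuit estimators of functional principal directions are consistent, and left their asymptotic distribution open. We derive it for smooth $M$-scales, treating the raw, penalized and sieve estimators together. No rate is imposed on the smoothing parameters, and the target directions need not be smooth. Under an integrability condition weaker than a second moment, and without ellipticity, all these estimators have the same root-$n$ linear expansion about their population counterparts. We also obtain exact rates and limit laws for elliptical models with no mean. For Cauchy tails the rate is $(n/\log n)^{1/2}$ and the limit is Gaussian. For tail index $\nu<1$, under an eigenvalue condition, the rate is $n^{1/(3-\nu)}$ and the limit maximizes a fractional Brownian field with quadratic drift.

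## 1. Introduction

Projection pursuit makes principal components robust by seeking the directions along which a robust scale of the data is largest. The idea is due to Li and Chen (1985). In Euclidean spaces, the influence functions were obtained by Croux and Ruiz-Gazen (2005). Cui, He and Ng (2003) proved asymptotic normality, assuming a uniform Bahadur expansion of the scale.

For functional data, the limit theory of the classical estimators goes back to Dauxois, Pousse and Romain (1982). Rice and Silverman (1991) smoothed them by penalizing the variance, and Silverman (1996) by penalizing the norm. Qi and Zhao (2011) studied the rates and limit laws of the latter method. This theory rests on the sample covariance operator, which has no counterpart for a robust scale.

Bali, Boente, Tyler and Wang (2011), hereafter BBTW, defined raw, penalized and sieve projection-pursuit estimators in a Hilbert space. Their main result, Theorem 4.1, gives consistency. Bali and Boente (2015) later computed influence functions. Boente, Rodriguez and Sued (2019) proved asymptotic normality of a different estimator, the spherical principal components, and noted that the limit law for projection pursuit was unknown. We know of no later published solution.

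This paper strengthens the theorem of BBTW from consistency to convergence in distribution. We first reduce the problem, for an arbitrary scale and all the smoothing methods, to a local limit for the scale. For $M$-scales we then establish that local limit in two settings. The first is a general, possibly nonelliptical, distribution, with smoothing parameters that may depend on the data. The second consists of elliptical distributions so heavy-tailed that the root-$n$ rate fails. It includes the Cauchy model simulated by BBTW.

Several tools are borrowed. The rescaled argmax method is that of Kim and Pollard (1990), and uniqueness of Gaussian maximizers goes back to them and to Lifshits (1982). Our nets adapt Talagrand's (2014) treatment of ellipsoids. Stopping a chain and controlling the remainder through Gaussian structure appears in Bartl and Mendelson (2023). Fractional Brownian limits are familiar from cusp estimation (Prakasa Rao, 1968).

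Sections 2 and 3 give the notation and the estimators. Section 4 states the general results, Section 5 treats elliptical models, and Section 6 contains the uniform expansions behind both. Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Principal directions

Let $X,X_1,X_2,\dots$ be independent with law $P$ on a separable Hilbert space $\mathcal H$, and let $P_n$ be the empirical measure. Let $\sigma(\alpha)$ be a scale of $\langle\alpha,X\rangle$ and $s_n(\alpha)$ its estimator. Both are nonnegative and absolutely homogeneous in $\alpha$. Put $f=\sigma^2$ and $f_n=s_n^2$.

The direction $\phi_m$ maximizes $f$ over the unit vectors orthogonal to $\phi_1,\dots,\phi_{m-1}$, and $\lambda_m=f(\phi_m)$. We consider $m\le q$, with $q$ fixed. Let $\mathcal T_m=\{\phi_1,\dots,\phi_m\}^\perp$, with orthogonal projection $\pi_m$. Convergence in law, denoted by $\Rightarrow$, is understood as in van der Vaart and Wellner (1996). The constant $C$ may change from line to line.

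### 2.2. $M$-scales

Let $\chi$ be even and $C^2$, with $\chi(0)=0$, $\chi'>0$ on $(0,c)$ and $\chi=1$ on $[c,\infty)$. The Beaton–Tukey score used by BBTW is an example. Let $\hat\mu$ be a consistent estimator of a location $\mu\in\mathcal H$. For $0<b<1$, and with $\sup\emptyset=0$, define
$$
\sigma(\alpha)=\sup\{s>0:P\chi(\langle\alpha,X-\mu\rangle/s)\ge b\},\qquad
s_n(\alpha)=\sup\{s>0:P_n\chi(\langle\alpha,X-\hat\mu\rangle/s)\ge b\}.
$$
Whenever this scale is used, we assume that
$$
\mathbb P(\langle\alpha,X-\mu\rangle\ne0)\ne b\quad\text{for all }\alpha. \tag{2.1}
$$
If $\sigma(\alpha)>0$, put $U_\alpha=\langle\alpha,X-\mu\rangle/\sigma(\alpha)$ and $D(\alpha)=\mathbb E\chi'(U_\alpha)U_\alpha$. Then $D(\alpha)>0$. Otherwise $\chi(U_\alpha)=1\{U_\alpha\ne0\}$ almost surely, contradicting (2.1).

## 3. The estimators

Let $\mathcal H_n$ be a linear subspace carrying a positive semidefinite symmetric bilinear form $\lceil\cdot,\cdot\rceil$, and put $\Psi(\alpha)=\lceil\alpha,\alpha\rceil$. Let $\rho=\rho_n\ge0$, $\tau=\tau_n\ge0$ and $\langle\alpha,\beta\rangle_\tau=\langle\alpha,\beta\rangle+\tau\lceil\alpha,\beta\rceil$. We call $(\mathcal H_n,\rho,\tau)$ the *smoother*; it may be random. The unified estimator of BBTW is
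$$
\hat\phi_m=\arg\max\{f_n(\alpha)-\rho\Psi(\alpha):\ \alpha\in\mathcal H_n,\ \|\alpha\|_\tau=1,\ \langle\alpha,\hat\phi_j\rangle_\tau=0\text{ for }j<m\}. \tag{3.1}
$$
Its population counterpart $\theta_m=\theta_{n,m}$ is defined by the same recursion with $f$ in place of $f_n$. As in BBTW, the maxima are assumed to be attained. We take measurable maximizers having nonnegative inner product with $\phi_m$.

The quality of the smoother is measured by
$$
d_n(h)=\inf_{g\in\mathcal H_n}\{\|g-h\|^2+(\rho+\tau)\Psi(g)\}^{1/2}.
$$

## 4. Asymptotic distribution

The first three assumptions are essentially those of BBTW. Convergence is in probability unless stated otherwise.

- **(S0)** $\phi_1,\dots,\phi_q$ are unique up to sign, and $\lambda_q>0$.
- **(S1)** $\sigma$ is weakly continuous on bounded sets.
- **(S2)** $\sup_{\|\alpha\|=1}|f_n(\alpha)-f(\alpha)|\to0$.
- **(A)** $d_n(h)\to0$ for every $h\in\mathcal H$.
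- **(C)** $f$ is $C^2$ near each $\phi_m$. For some $\gamma>0$, the operator $B_m=\lambda_mI-\frac12\nabla^2f(\phi_m)$ satisfies $\langle h,B_mh\rangle\ge\gamma\|h\|^2$ on $\mathcal T_m$.

*Some remarks.* Assumption (A) holds for the raw estimator. It holds for densely defined penalties whenever $\rho,\tau\to0$, and for nested sieves with dense union, at any speed. Assumption (C) says that the successive maxima are nondegenerate. The $M$-scale satisfies (S1) and (S2); see Appendix A.2.

The next lemma contains the consistency assertions of Theorems 4.1 and 4.2 of BBTW. It does not require $\Psi(\phi_j)<\infty$, a relaxation that they report for the penalized norm.

**Lemma 4.1.** *Assume (S0)–(S2) and $d_n(\phi_j)\to0$ for $j\le q$. Then $\hat\phi_m\to\phi_m$, $f_n(\hat\phi_m)\to\lambda_m$ and $(\rho+\tau)\Psi(\hat\phi_m)\to0$, and likewise for $\theta_m$. If the hypotheses hold almost surely, so do the conclusions.*

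Let $r=r_n\to\infty$ be nonrandom. Call a sequence of processes $Z_n$ *subquadratic* if, for every $\varepsilon>0$, there is $\delta>0$ such that
$$
\sup_{\|h\|\le\delta r}\{|Z_n(h)|-\varepsilon\|h\|^2\}=O_P(1). \tag{4.1}
$$

- **(L)** The processes $Z_{n,m}(h)=r^2\{(f_n-f)(\theta_m+h/r)-(f_n-f)(\theta_m)\}$ are subquadratic. They converge jointly in law, for uniform convergence on balls, to tight processes $Z_m$ whose paths are weakly continuous on balls.

Put $\kappa_{mj}=\frac12\langle\nabla f(\phi_m),\phi_j\rangle$. Define $\xi_m$ recursively as the maximizer of
$$
Q_m(h)=Z_m(h)-\langle h,B_mh\rangle-2\sum_{j<m}\kappa_{mj}\langle h,\xi_j\rangle
$$
over $\mathcal A_m=o_m+\mathcal T_m$, where $o_m=-\sum_{j<m}\langle\xi_j,\phi_m\rangle\phi_j$.

**Theorem 4.1.** *Assume (S0)–(S2), (A) and (C).*

*(a) If (L) holds and the maximizers $\xi_m$ are almost surely unique, then $\{r(\hat\phi_m-\theta_m)\}_{m\le q}\Rightarrow(\xi_m)_{m\le q}$, jointly with the convergence in (L).*

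*(b) With probability tending to one, $\|\theta_m-\phi_m\|\le C\max_{j\le q}d_n(\phi_j)$.*

If $Z_m(h)=\langle w_m,h\rangle$, the maximizers are unique and
$$
\xi_m=o_m+(\pi_mB_m|_{\mathcal T_m})^{-1}\pi_m\Big(\tfrac12w_m-B_mo_m-\sum_{j<m}\kappa_{mj}\xi_j\Big). \tag{4.2}
$$
This defines bounded linear maps $\xi_m=T_m(w_1,\dots,w_q)$.

To verify (L) for $M$-scales, we use two more conditions.

- **(M)** The variables $\|X-\mu\|^2/(1+\langle\alpha,X-\mu\rangle^2)$ are uniformly integrable for $\alpha$ in a neighborhood of $\{\phi_1,\dots,\phi_q\}$.
- **(R)** There are nonrandom $\theta^\circ_{n,m}$ with $\theta_m=\theta^\circ_{n,m}+o_P(1/r)$.

Condition (M) follows from $\mathbb E\|X\|^2<\infty$. Condition (R) holds for every nonrandom smoother. By Theorem 4.1(b), it also holds for random smoothers with $\max_jd_n(\phi_j)=o_P(1/r)$.

Suppose that
$$
\hat\mu-\mu=P_n\ell+o_P(n^{-1/2}),\qquad P\ell=0,\quad P\|\ell\|^2<\infty. \tag{4.3}
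$$
Define
$$
\mathcal I(x,\alpha)=\frac{2f(\alpha)}{D(\alpha)}\Big\{\chi\Big(\frac{\langle\alpha,x-\mu\rangle}{\sigma(\alpha)}\Big)-b-\frac{\langle\alpha,\ell(x)\rangle}{\sigma(\alpha)}\,\mathbb E\chi'(U_\alpha)\Big\},\qquad w_m(x)=\nabla_\alpha\mathcal I(x,\phi_m).
$$

**Theorem 4.2.** *For the $M$-scale, (S0) and (M) imply that $f$ is $C^2$ near each $\phi_m$. Assume also (A), (C), (4.3), and either (R) with $r=\sqrt n$ or $\mathbb E\|X\|^4<\infty$. Then, in the norm of $\mathcal H$,*
$$
\hat\phi_m-\theta_m=\frac1n\sum_{i=1}^nT_m\{w_1(X_i),\dots,w_q(X_i)\}+o_P(n^{-1/2}),\qquad m\le q.
$$
*The summands are centered and square integrable, so the $\sqrt n(\hat\phi_m-\theta_m)$ are jointly asymptotically Gaussian. If $P$ is symmetric about $\mu$, then (4.3) may be replaced by $\hat\mu-\mu=O_P(n^{-1/2})$, and the term in $\ell$ is absent.*

**Remark 4.1.** The summands do not depend on the smoother. Hence a smoothed estimator differs from the raw one by $\theta_m-\phi_m+o_P(n^{-1/2})$, and the two are asymptotically equivalent if and only if $\sqrt n(\theta_m-\phi_m)\to0$. Under a fourth moment, this applies to every data-driven rule satisfying (A).

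## 5. Limit laws under elliptical distributions

Let $X=\mu+RG$, where $G$ is centered Gaussian with covariance operator $\Gamma$, and $R>0$ is independent of $G$. Elliptical laws with scatter of infinite rank are Gaussian scale mixtures (Boente, Salibián-Barrera and Tyler, 2014). We allow finite rank too.

Let $g\sim N(0,1)$ be independent of $R$, and rescale $R$ and $\Gamma$ so that $\mathbb E\chi(Rg)=b$. Then
$$
\sigma(\alpha)=\|\alpha\|_\Gamma:=\langle\alpha,\Gamma\alpha\rangle^{1/2},\qquad D(\alpha)=D:=\mathbb E\chi'(Rg)Rg.
$$
Thus $(\lambda_j,\phi_j)$ are the eigenelements of $\Gamma$. Assume $\lambda_1>\dots>\lambda_{q+1}$. Then (2.1), (S0) and (C) hold, with $B_m=\lambda_mI-\Gamma$ and $\kappa_{mj}=0$ for $j<m$.

Put $L(t)=\mathbb E\min(R,t)$, and define the rate $r$ by
$$
r^2L(r)=n.
$$
Let $\Omega(s)=\int\{\chi(u+s)-\chi(u)\}^2du$. We distinguish three cases, with $c_R>0$ and $0<\nu<1$.

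| Case | Tail of $R$ | $r\sim$ | $H$ | $c_*$ |
|---|---|---|---|---|
| (i) | $\mathbb ER<\infty$ | $(n/\mathbb ER)^{1/2}$ | $1$ | $\mathbb E\{R^2\chi'(Rg)^2\}/\mathbb ER$ |
| (ii) | $\mathbb P(R>t)\sim c_R/t$ | $\{2n/(c_R\log n)\}^{1/2}$ | $1$ | $(2\pi)^{-1/2}\int\chi'(u)^2du$ |
| (iii) | $\mathbb P(R>t)\sim c_Rt^{-\nu}$ | $\{(1-\nu)n/c_R\}^{1/(3-\nu)}$ | $\frac{1+\nu}2$ | $\frac{\nu(1-\nu)}{\sqrt{2\pi}}\,\mathbb E\lvert g\rvert^{1+\nu}\int_0^\infty\Omega(s)s^{-2-\nu}ds$ |

Together they cover the radial laws of all Student distributions. In case (iii) we assume
$$
\sum_{l\ge0}\big(2^l\lambda_{2^l}^{H}\big)^{1/(2-H)}<\infty. \tag{5.1}
$$
For $H=1$ this condition is automatic, since $\Gamma$ has finite trace.

Let $\mathbb B_1,\dots,\mathbb B_q$ be independent centered Gaussian fields on $\mathcal H$ with $\mathbb B_m(0)=0$ and
$$
\mathbb E\{\mathbb B_m(h)-\mathbb B_m(h')\}^2=\|h-h'\|_\Gamma^{2H}.
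$$

**Theorem 5.1.** *Consider the $M$-scale in any of the three cases. Assume (A), (R) and $\hat\mu-\mu=O_P(n^{-1/2})$. The fields $\mathbb B_m$ have versions that are weakly continuous on balls, and*
$$
\zeta_m=\mathop{\arg\max}_{h\in\mathcal T_m}\Big\{\frac{2\sqrt{c_*}\,\lambda_m^{1-H/2}}{D}\,\mathbb B_m(h)-\langle h,(\lambda_mI-\Gamma)h\rangle\Big\}
$$
*exists and is unique almost surely. Jointly for $m\le q$, in $\mathcal H$,*
$$
r(\hat\phi_m-\theta_m)\Rightarrow\zeta_m-\sum_{j<m}\langle\zeta_j,\phi_m\rangle\phi_j.
$$
*If $\lambda_{m+1}>0$, then $\zeta_m\ne0$ almost surely, so the rate is exact. In cases (i) and (ii), the variables $\langle\zeta_m,\phi_k\rangle$, $k>m$, are independent centered normals with variances $c_*\lambda_m\lambda_k/\{D(\lambda_m-\lambda_k)\}^2$.*

**Remark 5.1.** For $\lambda_j\asymp j^{-a}$, condition (5.1) reads $a>2/(1+\nu)$. This threshold cannot be lowered. The unit ball of $\operatorname{span}(\phi_{m+1},\dots,\phi_{m+j})$ contains $2^j$ points at mutual distance at least $1/2$. By Sudakov's inequality, the expected supremum of $\mathbb B_m$ there is at least a multiple of $(j\lambda_{m+j}^H)^{1/2}$. For $a<2/(1+\nu)$ the field is therefore unbounded on the unit ball, and $\zeta_m$ does not exist.

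## 6. Some uniform expansions

From now on take $\mu=0$. Put $\tilde X=(X,-1)\in\mathcal H\oplus\mathbb R$. For $x=(\beta,t)$, write
$$
\chi_x=\chi(\langle x,\tilde X\rangle),\qquad M(x)=P\chi_x,\qquad E_n(x)=(P_n-P)\chi_x.
$$
Fix $m$ and a sequence $\theta\to\phi_m$. Let $Z_n$ be the process in (L) centered at $\theta$. Set $x_0=(\theta/\sigma(\theta),0)$, $x^*=(\phi_m/\sigma(\phi_m),0)$ and
$$
Y_n(x)=r^2\{E_n(x_0+x/r)-E_n(x_0)\}.
$$

Suppose $M$ is $C^2$ near $x^*$. Since $D(\phi_m)>0$, the equation
$$
M\{(\alpha,\langle\alpha,u\rangle)/s\}+e=b
$$
has a unique solution $s$ near $\sigma(\phi_m)$ when $(\alpha,e,u)$ is near $(\phi_m,0,0)$. Its square $F(\alpha,e,u)$ is $C^2$, with $F(\alpha,0,0)=f(\alpha)$ and $\partial_eF(\alpha,0,0)=2f(\alpha)/D(\alpha)$. Let $\Lambda$ be the derivative of $\alpha\mapsto(\alpha/\sigma(\alpha),0)$ at $\phi_m$.

**Lemma 6.1.** *Suppose that $M$ is $C^2$ near $x^*$, that $Y_n$ is subquadratic, and that $v_n=r(E_n(x_0),\hat\mu)=O_P(1)$. Then $Z_n$ is subquadratic. Uniformly on balls,*
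$$
Z_n(h)=\frac{2\lambda_m}{D(\phi_m)}\{Y_n(\Lambda h+z_n+o_P(1))-Y_n(z_n+o_P(1))\}+\partial_\alpha\partial_{(e,u)}F(\phi_m,0,0)[h,v_n]+o_P(1),
$$
*where $z_n$ is the image of $v_n$ under a fixed bounded linear map.*

**Lemma 6.2.** *Under (M), $M$ is $C^2$ near $x^*$. Let $r=\sqrt n$, and suppose that $\theta$ is nonrandom or that $\mathbb E\|X\|^4<\infty$. Then $Y_n$ is subquadratic and $E_n(x_0)=E_n(x^*)+o_P(n^{-1/2})$. Uniformly on balls,*
$$
Y_n(x)=\big\langle x,\sqrt n(P_n-P)[\chi'(\langle x^*,\tilde X\rangle)\tilde X]\big\rangle+o_P(1).
$$

In cases (ii) and (iii) we use chaining instead of a Taylor expansion. Put
$$
V(\eta)=\eta^2L(1/\eta),\qquad\|(\beta,t)\|_\Gamma^2=\|\beta\|_\Gamma^2+t^2,\qquad\mathcal U=\{x:\|x-x_0\|_\Gamma\le1/4\}.
$$
The function $V$ is nondecreasing, and $\eta^2\le CV(\eta)$ for $\eta\le1$. The next bound lets us stop the chain without losing a logarithm.

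**Lemma 6.3.** *In the model of Section 5, let $x'=(\beta',t')\in\mathcal U$ and $\mathcal C\subset\mathcal U$ be nonrandom. Suppose that $\|x-x'\|_\Gamma\le\eta\le1/4$ on $\mathcal C$ and that $\mathbb E\sup_{(\beta,t)\in\mathcal C}|\langle\beta-\beta',G\rangle|\le w$. For $y\ge1$, with probability at least $1-Ce^{-y}$,*
$$
\sup_{x\in\mathcal C}|E_n(x)-E_n(x')|\le C\{V(\eta)+(w^2/\eta^2+y)/n\}.
$$

**Theorem 6.1.** *In cases (ii) and (iii), with nonrandom centers, the processes $Y_n$ for $m=1,\dots,q$ are subquadratic. They converge jointly in law, uniformly on balls, to the processes*
$$
(\beta,t)\mapsto\sqrt{c_*}\,\mathbb B_m(\beta-\langle\beta,\phi_m\rangle\phi_m).
$$
*The limits are tight and have paths uniformly $\|\cdot\|_\Gamma$-continuous on balls.*

## 7. Concluding remarks

In every case treated here, smoothing moves the center of the asymptotic distribution from $\phi_m$ to $\theta_m$ and leaves the limit law unchanged. Heavy tails, by contrast, change the rate even though the score is bounded. The cause is large observations that are nearly orthogonal to the direction being estimated.

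The limit theorems require more than consistency does, namely nondegenerate maxima and, in Theorems 4.2 and 5.1, a smooth score. Those two theorems do not cover the median absolute deviation. We also do not determine the rate in case (iii) when (5.1) fails.

## Appendix

### A.1. The optimization problem

Write $g_n\leadsto g$ if $g_n\in\mathcal H_n$, $\|g_n-g\|\to0$ and $(\rho+\tau)\Psi(g_n)\to0$. Suppose also that $v_n\in\mathcal H_n$ converges weakly to $v$, with $(\rho+\tau)\Psi(v_n)$ bounded. Then Cauchy–Schwarz gives
$$
\langle g_n,v_n\rangle_\tau\to\langle g,v\rangle,\qquad\rho\lceil g_n,v_n\rceil\to0. \tag{A.1}
$$

**Proof of Lemma 4.1.** By passing to subsequences, it suffices to argue pathwise. Assume $\hat\phi_j\leadsto\phi_j$ for $j<m$. Choose $g_n\leadsto\phi_m$ and $\tau$-orthonormalize it against these $\hat\phi_j$. By (A.1), the result is feasible and still converges to $\phi_m$ in the same sense. Hence
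$$
\liminf\{f_n(\hat\phi_m)-\rho\Psi(\hat\phi_m)\}\ge\lambda_m.
$$
In particular, $(\rho+\tau)\Psi(\hat\phi_m)$ is bounded.

Let $v$ be a weak subsequential limit of $\hat\phi_m$. Then $\|v\|\le1$, and $v\in\mathcal T_{m-1}$ by (A.1). Along the subsequence, (S1) and (S2) give
$$
\lambda_m+\limsup\rho\Psi(\hat\phi_m)\le f(v)\le\lambda_m\|v\|^2.
$$
Thus $v=\phi_m$ and $\rho\Psi(\hat\phi_m)\to0$. Since $\|\hat\phi_m\|^2+\tau\Psi(\hat\phi_m)=1=\|v\|^2$, we obtain $\hat\phi_m\leadsto\phi_m$ and $f_n(\hat\phi_m)\to\lambda_m$. Taking $f_n=f$ gives $\theta_m\leadsto\phi_m$. ∎

**Proof of Theorem 4.1.** (a) Fix $\varepsilon=\min(\gamma,\lambda_q)/2$. Every subsequence has a further one along which the following converge jointly in law: the processes $Z_{n,m}$, their suprema (4.1), the error in (S2), and $d_n$ on a countable dense set.

By the representation theorem, convergence in law to a separable limit can be realized almost surely by composing with measure-preserving perfect maps (van der Vaart and Wellner, 1996, Theorem 1.10.4 and Addendum 1.10.5). Since $d_n$ is 1-Lipschitz, all the hypotheses then hold pathwise. We prove by induction that $\hat h_m:=r(\hat\phi_m-\theta_m)\leadsto\xi_m$.

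*Step 1: the local criterion.* The first-order condition at $\theta_m$ is
$$
\langle\nabla f(\theta_m),h\rangle-2\rho\lceil\theta_m,h\rceil=2\sum_{j\le m}\kappa^n_{mj}\langle\theta_j,h\rangle_\tau,\qquad h\in\mathcal H_n.
$$
Taking $h=\theta_j$ shows that $\kappa^n_{mj}\to\kappa_{mj}$. By homogeneity, $\kappa_{mm}=\lambda_m$. For $h\in\mathcal H_n$, the point $\theta_m+h/r$ is feasible in (3.1) exactly when
$$
2r\langle\theta_m,h\rangle_\tau=-\|h\|_\tau^2,\qquad r\langle\theta_j,h\rangle_\tau=-r\langle\theta_m,\hat h_j\rangle_\tau-\langle h,\hat h_j\rangle_\tau\quad(j<m). \tag{A.2}
$$
Expand $f$ to second order and substitute (A.2). Up to a term free of $h$, the objective multiplied by $r^2$ is
$$
Q_{n,m}(h)=Z_{n,m}(h)-\langle h,B_mh\rangle-(\lambda_m\tau+\rho)\Psi(h)-2\sum_{j<m}\kappa^n_{mj}\langle h,\hat h_j\rangle_\tau+o(\|h\|_\tau^2) \tag{A.3}
$$
along feasible sequences with $\|h\|=o(r)$.

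*Step 2: a competitor.* By (A), choose $g_n\leadsto\xi_m$, and put $\alpha=\theta_m+g_n/r$. Since $\xi_m\in\mathcal A_m$, (A.1) gives $\|\alpha\|_\tau=1+o(1/r)$ and $\langle\alpha,\hat\phi_j\rangle_\tau=o(1/r)$ for $j<m$. Orthonormalizing $\alpha$ therefore yields a feasible point $\theta_m+g_n'/r$ with $g_n'\leadsto\xi_m$. Hence
$$
\liminf Q_{n,m}(\hat h_m)\ge Q_m(\xi_m). \tag{A.4}
$$

*Step 3: boundedness.* Let $N=\|\hat h_m\|_\tau$, which is $o(r)$ by Lemma 4.1. By (A.2) and $\theta_j\leadsto\phi_j$, we have $\langle\hat h_m,\phi_j\rangle=O(1)+o(N)$ for $j\le m$. Now (C), (4.1) and (A.3) give
$$
Q_{n,m}(\hat h_m)\le-\varepsilon N^2-\rho\Psi(\hat h_m)+O(1+N)+o(N^2).
$$
By (A.4), both $N$ and $\rho\Psi(\hat h_m)$ are bounded.

*Step 4: convergence.* Let $v$ be a weak subsequential limit of $\hat h_m$. By (A.1) and (A.2), $v\in\mathcal A_m$. The components of $\hat h_m-v$ along $\phi_1,\dots,\phi_m$ tend to zero. Weak continuity of $Z_m$, together with (C) and (A.3), gives
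$$
Q_{n,m}(\hat h_m)\le Q_m(v)-\gamma\|\hat h_m-v\|^2-(\lambda_m\tau+\rho)\Psi(\hat h_m)+o(1).
$$
Comparison with (A.4) forces $v=\xi_m$ and $\hat h_m\leadsto\xi_m$.

(b) It suffices to prove the bound $O(\varepsilon_n)$ for every nonrandom sequence of smoothers with $\max_jd_n(\phi_j)<\varepsilon_n\to0$. Put $N_j(\alpha)^2=\|\alpha-\phi_j\|^2+(\rho+\tau)\Psi(\alpha)$, and assume $N_j(\theta_j)=O(\varepsilon_n)$ for $j<m$. Orthonormalization supplies a point that is feasible for the population problem and has $N_m=O(\varepsilon_n)$.

For any feasible $\alpha=\phi_m+v$ with $N=N_m(\alpha)\to0$, the constraints give
$$
2\langle\phi_m,v\rangle=-\|v\|^2-\tau\Psi(\alpha),\qquad\langle\phi_j,v\rangle=-\langle\phi_m,\theta_j\rangle+O(\varepsilon_nN)\quad(j<m).
$$
Since $\nabla f(\phi_m)=2\sum_{j\le m}\kappa_{mj}\phi_j$, the objective equals a constant plus
$$
-\langle v,B_mv\rangle-(\lambda_m\tau+\rho)\Psi(\alpha)+O(\varepsilon_nN)+o(N^2).
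$$
Also $\|v-\pi_mv\|=O(\varepsilon_n+N^2)$. Comparing $\theta_m$ with the point above and using (C), we get $N^2=O(\varepsilon_n^2+\varepsilon_nN)$ for $N=N_m(\theta_m)$. Thus $N=O(\varepsilon_n)$. ∎

### A.2. $M$-scales and the root-$n$ expansion

We first check (S1) and (S2). By (2.1), $P\chi(\langle\alpha,X\rangle/s)$ is greater than $b$ for $s<\sigma(\alpha)$ and smaller than $b$ for $s>\sigma(\alpha)$. Almost surely, $P_n\to P$ in the bounded Lipschitz metric, so $E_n\to0$ uniformly on bounded sets. If $\alpha_n\to\alpha$ weakly and $\hat\mu\to0$, dominated convergence then shows that both $\sigma(\alpha_n)$ and $s_n(\alpha_n)$ tend to $\sigma(\alpha)$. This gives (S1), and weak compactness gives (S2).

**Proof of Lemma 6.1.** Let $\alpha=\theta+h/r$, with $\|h\|\le\delta r$ and $\delta$ small. Put
$$
\hat x(\alpha)=(\alpha,\langle\alpha,\hat\mu\rangle)/s_n(\alpha),\qquad e_0=E_n(x_0),\qquad\Delta(\alpha)=E_n(\hat x(\alpha))-e_0.
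$$
Uniformly in $\alpha$, we have $\Delta(\alpha)=o_P(1)$. By (S2) and local uniqueness, $f_n(\alpha)=F(\alpha,e_0+\Delta(\alpha),\hat\mu)$ with probability tending to one. Thus $\hat x(\alpha)$ is a $C^2$ function of the same arguments, and
$$
r\|\hat x(\alpha)-x_0\|\le C(\|h\|+r|\Delta(\alpha)|+\|v_n\|).
$$
Since $r^2\Delta(\alpha)=Y_n(r\{\hat x(\alpha)-x_0\})$, subquadraticity gives, for $\delta$ small enough,
$$
r^2|\Delta(\alpha)|\le C\varepsilon\{\|h\|^2+r^2\Delta(\alpha)^2\}+O_P(1).
$$
The term in $\Delta^2$ can be absorbed on the left. Hence $r^2|\Delta(\alpha)|\le C\varepsilon\|h\|^2+O_P(1)$.

Now decompose
$$
\begin{aligned}
r^{-2}Z_n(h)={}&[F(\alpha,e_0+\Delta(\alpha),\hat\mu)-F(\alpha,e_0,\hat\mu)]-[F(\theta,e_0+\Delta(\theta),\hat\mu)-F(\theta,e_0,\hat\mu)]\\
&+[F(\alpha,e_0,\hat\mu)-F(\alpha,0,0)-F(\theta,e_0,\hat\mu)+F(\theta,0,0)].
\end{aligned}
$$
This gives $|Z_n(h)|\le Cr^2(|\Delta(\alpha)|+|\Delta(\theta)|)+C\|h\|\|v_n\|$, so $Z_n$ is subquadratic.

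On balls, $r\Delta(\alpha)=o_P(1)$, and therefore $r\{\hat x(\alpha)-x_0\}=\Lambda h+z_n+o_P(1)$. The expansion follows from the decomposition and the continuity of the derivatives of $F$. ∎

We shall use $|\chi'(U)|+|\chi''(U)|\le C/(1+U^2)$ and
$$
|\chi(U+\Delta)-\chi(U)-\chi'(U)\Delta-\tfrac12\chi''(U)\Delta^2|\le\frac{\Delta^2\omega(|\Delta|)}{1+U^2}, \tag{A.5}
$$
where $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$. For $|U|\le2c$, this is Taylor's theorem. For $|U|>2c$, the left side is at most one and vanishes unless $|\Delta|\ge|U|/2$.

**Proof of Lemma 6.2.** By (M), the variables $\|\tilde X\|^2/(1+\langle x,\tilde X\rangle^2)$ are uniformly integrable for $x$ near $x^*$. Vitali's theorem shows that $P[\chi'(\langle x,\tilde X\rangle)\tilde X]$ and $P[\chi''(\langle x,\tilde X\rangle)\tilde X\otimes\tilde X]$ are continuous in $x$. Integration along segments identifies them as the derivatives of $M$.

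Put $U_n=\langle x_0,\tilde X\rangle$ and $U=\langle x^*,\tilde X\rangle$. For $\|x\|\le\delta\sqrt n$, (A.5) gives
$$
\begin{aligned}
&\big|Y_n(x)-\langle x,\sqrt n(P_n-P)[\chi'(U_n)\tilde X]\rangle\big|\\
&\qquad\le\|x\|^2\Big\{\big\|(P_n-P)[\chi''(U_n)\tilde X\otimes\tilde X]\big\|_{\rm HS}+(P_n+P)\frac{\|\tilde X\|^2\omega(\delta\|\tilde X\|)}{1+U_n^2}\Big\}.
\end{aligned}
$$
Suppose that $U_n$ can be replaced by $U$ in the three averages, at a cost $o_P(1)$. By the law of large numbers, the expression in braces then converges to a constant that tends to zero with $\delta$. Both assertions about $Y_n$ follow.

For nonrandom $\theta$, Vitali's theorem justifies the replacement: the first integrand converges in $L^2$ and the other two in $L^1$. Also $\chi(U_n)\to\chi(U)$ in $L^2$, which handles $E_n(x_0)$.

For random $\theta$, the last two integrands are continuous in $x_0$ and bounded by $C\|\tilde X\|^2$. The law of large numbers, applied to their oscillations near $x^*$, justifies their replacement. For the first we use
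$$
\mathbb E\sup_{\|x-x^*\|\le\delta}\big\|\sqrt n(P_n-P)[\{\chi'(\langle x,\tilde X\rangle)-\chi'(U)\}\tilde X]\big\|\le C\delta(\mathbb E\|\tilde X\|^4)^{1/2}. \tag{A.6}
$$
To prove this, symmetrize with independent standard normals $g_i$ and condition on the data. For $\|v\|\le1$, the increments of
$$
(x,v)\mapsto\sum_ig_i\{\chi'(\langle x,\tilde X_i\rangle)-\chi'(\langle x^*,\tilde X_i\rangle)\}\langle v,\tilde X_i\rangle
$$
are dominated in $L^2$ by those of
$$
(x,v)\mapsto C\sum_i\|\tilde X_i\|\{g_i\langle x-x^*,\tilde X_i\rangle+\delta g_i'\langle v,\tilde X_i\rangle\},
$$
where the $g_i'$ are further independent standard normals. The second process has expected supremum at most $C\delta(\sum_i\|\tilde X_i\|^4)^{1/2}$, so the Sudakov–Fernique inequality gives (A.6). Finally, (A.6) and the mean value theorem handle $E_n(x_0)$. ∎

Under (R), it suffices to verify (L) at nonrandom centers. Indeed, the processes centered at $\theta_m$ and at $\theta^\circ_{n,m}$ satisfy
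$$
Z_n(h)=Z_n^\circ(h+k_n)-Z_n^\circ(k_n),\qquad k_n=o_P(1). \tag{A.7}
$$
Subquadraticity is preserved. Since the limit paths are uniformly continuous on balls, $Z_n-Z_n^\circ=o_P(1)$ there.

**Proof of Theorem 4.2.** The smoothness of $f$ follows from that of $M$. Implicit differentiation gives
$$
\mathcal I(x,\alpha)=\partial_eF(\alpha,0,0)\{\chi(\langle\alpha,x\rangle/\sigma(\alpha))-b\}+\partial_uF(\alpha,0,0)[\ell(x)].
$$
Differentiate this in $\alpha$. By (M), $w_m(X)$ is square integrable. It is centered because $M(\alpha/\sigma(\alpha),0)=b$ identically and $P\ell=0$. Lemmas 6.1 and 6.2, with (4.3) and (A.7), yield
$$
Z_{n,m}(h)=\langle W_{n,m},h\rangle+o_P(1),\qquad W_{n,m}=\sqrt nP_nw_m,
$$
uniformly on balls. Under symmetry, $\partial_uF(\alpha,0,0)=0$ identically, so root-$n$ consistency of $\hat\mu$ suffices.

The central limit theorem in $\mathcal H^q$ now gives (L). By Theorem 4.1 and (4.2), $(W_n,\hat h_m)\Rightarrow(W,T_mW)$. Hence $\hat h_m-T_mW_n=o_P(1)$. ∎

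### A.3. Heavy tails

We use Chevet's inequality combined with Gaussian concentration (Ledoux and Talagrand, 1991, Chapter 3). Let $z_i(\cdot)$ be independent copies of a centered Gaussian process with variances at most $\eta^2$ and $\mathbb E\sup|z_1|\le w$. Let $S\subset\mathbb R^n$ be symmetric, with Euclidean radius $a$ and Gaussian width $w(S)$. Then, with probability at least $1-e^{-y}$,
$$
\sup_v\sup_{p\in S}\sum_ip_iz_i(v)\le C\{aw+\eta\,w(S)+a\eta\sqrt y\}. \tag{A.8}
$$

**Proof of Lemma 6.3.** Write $\beta=a\beta'+v$, with $\langle v,\Gamma\beta'\rangle=0$. Then $|a-1|\le4\eta/3$ and $\|v\|_\Gamma\le\eta$. Put $u=\langle\beta',G\rangle$ and $z=\langle v,G\rangle$. The process $z$ is independent of $(R,u)$, and $\mathbb E\sup|z|\le w+C\eta$. Define
$$
U=Ru-t',\quad\Delta=(a-1)Ru-(t-t')+Rz,\quad\bar R=\min(R,1/\eta),\quad B=\frac{\bar R^2}{1+\bar R^2u^2}.
$$
Then $\chi_{x'}=\chi(U)$ and $\chi_x=\chi(U+\Delta)$. Also $\eta^2B\le1$, and $\eta^2\mathbb EB\le CV(\eta)$ because $u$ has a bounded density. We claim that
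$$
|\chi(U+\Delta)-\chi(U)-1\{R\le1/\eta\}\chi'(U)\Delta|\le C\{\eta^2+B(\eta^2+z^2)\}. \tag{A.9}
$$
For $R\le1/\eta$, this follows from (A.5), the bound on $\chi''$, and $1+U^2\asymp1+R^2u^2$. For $R>1/\eta$, the left side is at most one, and it vanishes unless $|u|\le4(c+1)\eta$ or $|z|\ge|u|/4$. Since then $B=(\eta^2+u^2)^{-1}$, the claim follows.

The linear term in (A.9) is $(a-1)A_1-(t-t')A_2+A_3z$. The $A_k$ depend only on $(R,u)$, with $A_1,A_2$ bounded and $A_3^2\le CB$. Since $\mathbb EA_3z=0$ and $\mathbb EBz^2\le\eta^2\mathbb EB$, the supremum in the lemma is at most
$$
C\Big\{\eta\sum_{k=1}^2|(P_n-P)A_k|+V(\eta)+\eta^2P_nB+\sup|P_nA_3z|+\sup P_nBz^2\Big\}.
$$

Each of the following bounds fails with probability at most $Ce^{-y}$. By Hoeffding's inequality, the first term is at most $C\eta\sqrt{y/n}\le C(\eta^2+y/n)$. By Bernstein's inequality, $\eta^2P_nB\le C\{V(\eta)+y/n\}$.

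For the last two terms, condition on the $(R_i,u_i)$. Apply (A.8) to $S=\{\pm(A_{3,i})_i\}$ and to $S=\{(\sqrt{B_i}\,p_i)_i:\sum p_i^2\le1\}$. The second set has radius at most $1/\eta$ and width at most $(\sum B_i)^{1/2}$. We obtain
$$
\sup\Big|\sum_iA_{3,i}z_i\Big|+\sup\sum_iB_iz_i^2\le C\Big(\eta^2\sum_iB_i+w^2/\eta^2+y\Big),
$$
which completes the proof. ∎

**Proof of Theorem 6.1.** Put $N=L(r)=n/r^2$. Then $N\to\infty$ and $r^4/n=1/V(1/r)$. Moreover, $\eta^2=o(V(\eta))$ as $\eta\to0$, and $V$ is regularly varying at zero with index $2H$.

*Step 1: a variance bound.* For $x,x'\in\mathcal U$ and $\eta=\|x-x'\|_\Gamma$, we claim that
$$
P(\chi_x-\chi_{x'})^2\le CV(\eta). \tag{A.10}
$$
Changing $t$ costs at most $C\eta$ in supremum norm, so suppose $t=t'$. Put $z=\langle\beta-\beta',G\rangle$ and $u_s=\langle\beta',G\rangle+sz$. Then
$$
\chi_x-\chi_{x'}=\int_0^1Rz\,\chi'(Ru_s-t)\,ds. \tag{A.11}
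$$
The product of $\mathbb E(z^2\mid u_s)$ and the density of $u_s$ is at most $C\eta^2$. Given $R$, the second moment of (A.11) is therefore at most $C\eta^2R$. It is also at most $C/R$, since $1-\chi$ has compact support. As $\min(\eta^2R,1/R)\le\eta^2\min(R,1/\eta)$, (A.10) follows.

*Step 2: finite-dimensional limits.* Let $u,u'$ be jointly Gaussian standard normals, independent of $R$, at $L^2$ distance $\eta\to0$. Their average is independent of $u'-u=\eta g$ and has the $N(0,1-\eta^2/4)$ density $p_\eta$. Thus
$$
\mathbb E\{\chi(Ru')-\chi(Ru)\}^2=\mathbb E\,\frac1R\int\{\chi(s+R\eta g/2)-\chi(s-R\eta g/2)\}^2p_\eta(s/R)\,ds.
$$
On the support of the integrand,
$$
|p_\eta(s/R)-(2\pi)^{-1/2}|\le C\{\min(1,1/R)+\eta(1+|g|)\}.
$$
Also $\Omega(s)\le C\min(s^2,1)$. The expectation therefore equals
$$
\frac{\mathbb E\{\Omega(R\eta g)/R\}}{\sqrt{2\pi}}+O(\eta^2)=\frac{V(\eta)}{\sqrt{2\pi}}\int\frac{\mathbb E\Omega(sg)}{s\min(s,1)}\,\mathbb Q_\eta(ds)+O(\eta^2),
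$$
where $\mathbb Q_\eta(ds)=\min(s,1)\,\mathbb P(\eta R\in ds)/\{\eta L(1/\eta)\}$ is a probability measure.

The last integrand is bounded and continuous, with limit $\int\chi'^2$ at zero. By the tail assumptions, $\mathbb Q_\eta$ converges weakly to the point mass at zero in case (ii), and to $\nu(1-\nu)\min(s,1)s^{-1-\nu}ds$ in case (iii). In both cases the expectation is $\{c_*+o(1)\}V(\eta)$.

At a point $x_0+x/r$, normalize the first coordinate in $\|\cdot\|_\Gamma$ and set the second to zero. This changes the function $\chi_{x_0+x/r}$ by $O(1/r)$ in supremum norm, which is negligible compared with $V(1/r)^{1/2}$. The derivative of the normalization tends to $\Pi\beta=\beta-\langle\beta,\phi_m\rangle\phi_m$. Regular variation now gives
$$
\operatorname{var}\{Y_n(\beta,t)-Y_n(\beta',t')\}\to c_*\|\Pi(\beta-\beta')\|_\Gamma^{2H}.
$$

For increments belonging to two different values of $m$, remove $t$ in the same way and apply (A.11) to both. The two arguments $u_s,u'_{s'}$ have correlation tending to zero. Their joint density times $\mathbb E(|zz'|\mid u_s,u'_{s'})$ is thus $O(r^{-2})$. Since $\int R|\chi'(Ru)|\,du=2$, the expected product of the increments is $O(r^{-2})$. The product of their means is also $O(r^{-2})$. Both are $o(V(1/r))$, so the limiting cross-covariances vanish.

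The summands of $Y_n$ are bounded by $2/N\to0$. Lindeberg's theorem gives the joint finite-dimensional convergence.

*Step 3: nets.* Discard $\ker\Gamma$, on which the processes do not depend. Split $x$ into blocks $x_l$, consisting of its coordinates along $\phi_i$ for $2^l\le i<2^{l+1}$, and include $t$ in block zero. Put $a_l=\lambda_{2^l}^{1/2}$ for $l\ge1$, and $a_0=\max(1,\lambda_1^{1/2})$.

For $\|x\|\le1$, let $p_l$ be the least element of $\{1,\frac12,\dots,2^{-l}\}$ with $p_l\ge\|x_l\|$. Then $\sum p_l^2\le9$. Define $x^{[j]}$ as follows. For $l<j$, replace $x_l$ by a nearest point in a fixed minimal $4^{l-j}p_l$-net of the ball of radius $p_l$. Set the other blocks to zero.

Then $x^{[0]}=0$ and $\|x^{[j]}\|\le3$. The number of possible values of $x^{[j]}$ is at most
$$
j!\prod_{l<j}(3\cdot4^{j-l})^{2^{l+1}}\le\exp(C2^j).
$$
The error $\delta_j=\|x-x^{[j]}\|_\Gamma$ satisfies $\delta_j\le\sum_la_lp_l4^{-(j-l)_+}$. Since $1/2<H\le1$, subadditivity and Hölder's inequality give
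$$
\begin{aligned}
\sum_{j\ge k}2^{j/2}\delta_j^H&\le C\sum_l2^{l/2}(a_lp_l)^H2^{-(k-l)_+/2}\\
&\le C\Big\{\sum_l\big(2^la_l^{2H}2^{-(k-l)_+}\big)^{1/(2-H)}\Big\}^{1-H/2}=:S_k.
\end{aligned}
$$
By (5.1), $S_0<\infty$ and $S_k\to0$.

Let $\bar w_j$ be the expected supremum of $|\langle\beta,G\rangle|$ over the first coordinates $\beta$ of the residuals $x-x^{[j]}$. By Cauchy–Schwarz,
$$
\bar w_j^2\le9\sum_l16^{-(j-l)_+}2^la_l^2.
$$
If $H=1$, this tends to zero by dominated convergence. If $H<1$, (5.1) gives $2^la_l^2=o(2^{l(1-1/H)})$. In both cases,
$$
\sup_{\|x\|\le1}\delta_j=o(2^{-j/(2H)}),\qquad\bar w_j^2=o(2^{j(1-1/H)}). \tag{A.12}
$$

*Step 4: chaining.* Fix $k\ge0$ and $0<\varepsilon<1$. Choose $J$ with $\varepsilon N\le2^J<2\varepsilon N$, and put $d_*=(\varepsilon/N)^{1/(2H)}$. For large $n$, we have $J>k$ and $d_*\ge1/r$. By (A.12), also $\delta_J\le d_*$ and $\bar w_J^2\le\varepsilon Nd_*^2$.

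The function
$$
W(d)=V(d/r)/V(1/r)=d^2L(r/d)/L(r)
$$
is nondecreasing, and $W(Kd)\le K^2W(d)$ for $K\ge1$. For bounded $d\ge1/r$, we have $W(d)\le Cd^{2H}$. In case (ii) this follows from $L(r^2)\le CL(r)$, and in case (iii) from $L(t)\asymp t^{1-\nu}$.

Let $y\ge1$ and $1\le K\le\delta r$, where the constant $\delta$ is small enough to keep all points used below in $\mathcal U$. Apply Bernstein's inequality with (A.10), and take a union bound over the links at level $j$. Except with probability $2e^{-y2^j}$, for all $\|x\|\le1$,
$$
|Y_n(Kx^{[j+1]})-Y_n(Kx^{[j]})|\le C\{K\sqrt y\,2^{j/2}(\delta_j^H+\delta_{j+1}^H+d_*^H)+y2^j/N\}.
$$

Next apply Lemma 6.3 to each cell on which $x^{[J]}$ is constant. Take $\eta=Kd_*/r$, $w=K\bar w_J/r$ and deviation parameter $Cy2^J$. Except with probability $Ce^{-y}$,
$$
|Y_n(Kx)-Y_n(Kx^{[J]})|\le C\{NW(Kd_*)+(\bar w_J^2/d_*^2+y2^J)/N\}\le C\varepsilon(K^2+y).
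$$
Summing over $k\le j<J$, we obtain, with probability at least $1-Ce^{-y}$,
$$
\sup_{\|x\|\le1}|Y_n(Kx)-Y_n(Kx^{[k]})|\le C\{K\sqrt y\,S_k+\varepsilon(K^2+y)\}. \tag{A.13}
$$
Here $C$ does not depend on $\varepsilon$, $k$, $K$ or $y$, and the threshold for $n$ depends only on $\varepsilon$ and $k$.

Take $k=0$ and $y=K$, and sum the failure probabilities over dyadic $K$. The right side of (A.13) is then at most $C(K^{3/2}+\varepsilon K^2)$, which proves subquadraticity.

For fixed $K$, choose $y$ large, then $k$ large and $\varepsilon$ small. Now (A.13) approximates $Y_n$ uniformly by finitely many of its values, which proves asymptotic tightness. A tight Gaussian limit has paths uniformly continuous in its $L^2$ distance (van der Vaart and Wellner, 1996, Section 1.5). That distance is at most $C\|\cdot\|_\Gamma^H$, and the proof is complete. ∎

**Proof of Theorem 5.1.** Consider case (i) first. Let $u=\langle\alpha,G\rangle$, with $\alpha$ near $\phi_m$. Since $\mathbb E(\|G\|^2\mid u)\le C(1+u^2)$,
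$$
\mathbb E\Big(\frac{R^2\|G\|^2}{1+R^2u^2}\Bigm|R\Big)\le CR.
$$
On $\{R\le K\}$, the ratio is at most $K^2\|G\|^2$. These two bounds give (M), so Theorem 4.2 applies.

Write $G=\sum_k\sqrt{\lambda_k}\,g_k\phi_k$. For $k>m$,
$$
\langle w_m(X),\phi_k\rangle=2D^{-1}\sqrt{\lambda_m\lambda_k}\,\chi'(Rg_m)Rg_k.
$$
By sign symmetry, these variables are uncorrelated for distinct pairs $m<k$. Formula (4.2) gives the asserted Gaussian law. This is also the law of the stated maximizers, because for $H=1$ we may take $\mathbb B_m(h)=\langle h,G_m\rangle$, with independent copies $G_m$ of $G$.

In cases (ii) and (iii), $M(\beta,t)=\mathbb E\chi(\|\beta\|_\Gamma Rg-t)$ is $C^2$ near $x^*$, since $\chi'$ and $\chi''$ have compact support. At nonrandom centers, $v_n=O_P(r/\sqrt n)=o_P(1)$. Theorem 6.1, Lemma 6.1 and (A.7) therefore give (L). By self-similarity, the limits may be written as
$$
Z_m(h)=2\sqrt{c_*}\,D^{-1}\lambda_m^{1-H/2}\,\mathbb B_m(h-\langle h,\phi_m\rangle\phi_m).
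$$
Weak continuity on balls follows from $\|\cdot\|_\Gamma$-continuity, because $\Gamma$ is compact. Gaussian chaining along the nets of Step 3 gives the same continuity for $\mathbb B_m$ on all balls of $\mathcal H$.

The limit inherits $\sup_h\{|Z_m(h)|-\varepsilon\|h\|^2\}<\infty$ for every $\varepsilon>0$. The criterion defining $\zeta_m$ is thus weakly upper semicontinuous on balls and tends to $-\infty$ as $\|h\|\to\infty$. Hence it has a maximizer.

For uniqueness, fix $a\in\mathcal T_m$ with $\|a\|_\Gamma>0$, and put $k_a(h)=\operatorname{cov}\{Z_m(h),Z_m(a)\}$. Write $Z_m=Z'+tk_a$, where $t=Z_m(a)/k_a(a)$ is normal and independent of $Z'$. Given $Z'$, the maximum of the criterion is a finite convex function of $t$. It is therefore differentiable at $t$ almost surely, and then all maximizers have the same value of $k_a$.

Let $a$ run through a countable dense set. Almost surely, any two maximizers $h,h'$ satisfy $k_a(h)=k_a(h')$ for all $a\in\mathcal T_m$. Taking $a=h$ and $a=h'$ gives $\|h-h'\|_\Gamma=0$. Maximizers are orthogonal to $\ker\Gamma$, so $h=h'$.

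The vector $o_m$ depends only on $Z_1,\dots,Z_{m-1}$. Given these, $Z_m(o_m+\cdot)-Z_m(o_m)$ has the law of $Z_m$, and $\langle o_m,B_mh\rangle=0$ for $h\in\mathcal T_m$. Thus the $\xi_m$ are unique, and the $\pi_m\xi_m$ are independent with the laws of the $\zeta_m$. Theorem 4.1 gives the convergence.

Finally, let $\lambda_{m+1}>0$. The process $t\mapsto\mathbb B_m(t\phi_{m+1})$ is a nondegenerate random line if $H=1$, and a multiple of a fractional Brownian motion otherwise. In either case $\limsup_{t\to0}\mathbb B_m(t\phi_{m+1})/t^2=\infty$ almost surely; for $H<1$ this follows from the law of the iterated logarithm. The maximum of the criterion is therefore positive, and $\zeta_m\ne0$. ∎

## References

Bali, J. L. and Boente, G. (2015). Influence function of projection-pursuit principal components for functional data. *J. Multivariate Anal.* **133** 173–199.

Bali, J. L., Boente, G., Tyler, D. E. and Wang, J.-L. (2011). Robust functional principal components: A projection-pursuit approach. *Ann. Statist.* **39** 2852–2882.

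Bartl, D. and Mendelson, S. (2023). Empirical approximation of the gaussian distribution in $\mathbb R^d$. arXiv:2309.02013.

Boente, G., Rodriguez, D. and Sued, M. (2019). The spatial sign covariance operator: Asymptotic results and applications. *J. Multivariate Anal.* **170** 115–128.

Boente, G., Salibián-Barrera, M. and Tyler, D. E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *J. Multivariate Anal.* **131** 254–264.

Croux, C. and Ruiz-Gazen, A. (2005). High breakdown estimators for principal components: The projection-pursuit approach revisited. *J. Multivariate Anal.* **95** 206–226.

Cui, H., He, X. and Ng, K. W. (2003). Asymptotic distributions of principal components based on robust dispersions. *Biometrika* **90** 953–966.

Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. *J. Multivariate Anal.* **12** 136–154.

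Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components. *J. Amer. Statist. Assoc.* **80** 759–766.

Lifshits, M. A. (1982). On the absolute continuity of distributions of functionals of random processes. *Theory Probab. Appl.* **27** 600–607.

Prakasa Rao, B. L. S. (1968). Estimation of the location of the cusp of a continuous density. *Ann. Math. Statist.* **39** 76–87.

Qi, X. and Zhao, H. (2011). Some theoretical properties of Silverman's method for smoothed functional principal component analysis. *J. Multivariate Anal.* **102** 741–767.

Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. *J. Roy. Statist. Soc. Ser. B* **53** 233–243.

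Silverman, B. W. (1996). Smoothed functional principal components analysis by choice of norm. *Ann. Statist.* **24** 1–24.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
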